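\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textnormal{(\alph*)},leftmargin=*}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\ngrad}{\widehat{\nabla\varphi}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\diverg}{div}

\begin{document}

\title[Mean field games with arbitrary compact state constraints]{Minimal-time mean field games with arbitrary compact state constraints}
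\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a first-order mean field game in which agents confined to a set $X\subset\R^d$ try to reach a closed target in minimal time, under a speed limit that depends on the population. Sadeghi Arjmand and Mazanti proved that its equilibria solve a system of partial differential equations when $X$ is the closure of a domain with $\mathbf C^{1,1}$ boundary. Here $X$ is any compact set, and we only ask that almost every agent be able to reach the target. The speed limit is the product of a bounded nonnegative upper semicontinuous function of the position and a positive continuous congestion term, Lipschitz continuous in the position. We prove that equilibria exist and that their time marginals are exactly the solutions of a mean field game system. In this system, the normalized gradient of the value function is defined, almost everywhere with respect to the population, as a limit of normalized gradients of smooth subsolutions. An example shows that directions of maximal descent cannot play this role on general sets. When the congestion term is only continuous, we prove the same equivalence for a relaxed system, without asserting existence.
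\end{abstract}

\keywords{Mean field games, minimal time, state constraints, nonsmooth domains, smooth subsolutions, optimal feedback, MFG system.}
\subjclass[2020]{49N80, 35Q89, 49L25, 49N35}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC} to describe many rational agents who interact through their distribution. An equilibrium of a deterministic MFG can be described by a probability measure concentrated on optimal trajectories. It can also be described by the \emph{MFG system}, which couples a continuity equation with a Hamilton--Jacobi equation. To pass from the first description to the second, one has to express the velocity of the agents in terms of the value function. This is difficult under state constraints, since mass may concentrate where the value function has no gradient.

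We consider the model for crowd motion of Mazanti and Santambrogio \cite{MS}. Agents move in a set $X$ and want to reach a target $\Gamma$ as soon as possible. An agent at $x$ cannot move faster than $K(m_t,x)$, where $m_t$ is the current distribution of the crowd. The MFG system was derived in \cite{MS,DM,SMmulti} in situations where the state constraint plays no role. Converse statements are known in some regular settings; see the discussion in \cite[Section~3.3]{M}.

The closest work to ours is that of Sadeghi Arjmand and Mazanti \cite{SM}. Its main result, \cite[Theorem~5.2]{SM}, states that equilibria solve the MFG system when $X$ is the closure of a bounded domain with $\mathbf C^{1,1}$ boundary and $K$ is positive, continuous, and Lipschitz continuous in $x$. The proof uses an exact penalization and the maximum principle to show that optimal trajectories are $\mathbf C^1$. It then identifies their direction with the unique direction of maximal descent of the value function.

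For finite-horizon games, Cannarsa, Capuani, and Cardaliaguet \cite{CC,CCC} obtained equilibria and the MFG system on smooth domains, and Achdou, Mannucci, Marchi, and Tchou \cite{AMMT} treated networks. Less regular sets have been considered at the level of Lagrangian equilibria. Existence is proved in \cite{M} for optimal-exit games, and in \cite{GMS} for finite-horizon games, on \emph{quasiconvex} sets, that is, sets whose geodesic distance is comparable with the ambient one. We know of no derivation of the MFG system on general quasiconvex sets, or beyond them.

In this paper $X$ is an arbitrary compact subset of $\R^d$. It may have corners, cusps, a fractal boundary, parts of different dimensions, or empty interior, and the value function $\varphi$ may be discontinuous or infinite. We also multiply $K$ by an upper semicontinuous factor $w:X\to[0,1]$, which can describe discontinuous terrain. The initial distribution must be concentrated on points from which $\Gamma$ can be reached, a condition that is necessary for equilibria to exist. We prove the following results.
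\begin{itemize}[leftmargin=*]
\item Under the assumptions on $K$ made in \cite{SM}, equilibria exist, and a curve of measures comes from an equilibrium \emph{if and only if} it solves the MFG system (Theorem~\ref{thm:main}). The continuity equation is posed on all of $\R^d$, and the Hamilton--Jacobi equation is understood in the sense of Definition~\ref{def:HJ}.
\item Under the same assumptions, if $\varphi$ is finite and continuous, there is a single Borel feedback whose integral curves are exactly the optimal trajectories, for all initial data (Corollary~\ref{cor:feedback}).
\item If $K$ is only positive and continuous, the equivalence holds for a relaxed system (Theorem~\ref{thm:continuous}). The velocity is still a limit of normalized gradients when optimal trajectories use their full speed. This happens, and equilibria exist, under a uniqueness condition for a scalar differential equation.
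\end{itemize}

The normalized gradient of \cite{SM} cannot be used in this generality. In Example~\ref{ex:comb}, it is undefined on a set of positive measure for the population. In the same example, two optimal trajectories have different velocities at points where $\varphi$ has the same first-order expansion and $X$ has the same tangent cone. We therefore define $\ngrad$ as the limit of $\nabla\phi_n/|\nabla\phi_n|$, where the $\phi_n$ are smooth subsolutions converging to $\varphi$. The main point is that these subsolutions can be chosen with two-sided bounds on $1+\partial_t\phi_n$ that do not depend on the regularity of $X$ or $w$. With these bounds, the error $\varphi-\phi_n$ at the starting point of an optimal trajectory controls the $L^2$ distance between its control and $-\nabla\phi_n/|\nabla\phi_n|$. Unlike in \cite{SM}, the resulting field is defined only almost everywhere, and we claim no continuity for it.

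Several ingredients come from earlier work. The representation of a value function as a supremum of smooth subsolutions is a form of Vinter's duality theorem \cite{V}, and subsolutions are used to build nearly optimal feedbacks in \cite{OT}. Gradients relative to a measure, defined by smooth approximation, are due to Bouchitt\'e, Buttazzo, and Seppecher \cite{BBS}. Their use in the Monge--Kantorovich equation \cite{BB} is a model for Definition~\ref{def:ngrad}. Slowing down the dynamics outside $X$ is the penalization of \cite{CCaC,SM}, although ours is not exact. The time changes of Lemma~\ref{lem:clock} adapt arguments of \cite{MS,DM,SM}, and the existence proof follows the fixed-point scheme of \cite{CC,MS}.

Section~\ref{sec:def} describes the model and the hypotheses. Section~\ref{sec:prelim} contains preliminary results, including the existence of equilibria. In Section~\ref{sec:ocp}, we construct the subsolutions, characterize the value function and the optimal controls, and introduce the normalized gradient. The MFG system is studied in Section~\ref{sec:system}.

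\section{Notations and definitions}\label{sec:def}

\subsection{General notations}

We write $\R_+=[0,+\infty)$ and $\R_+^*=(0,+\infty)$. The closed unit ball of $\R^d$ is $\bar B$, the Euclidean distance to a set $A$ is $d_A$, and $\nabla$ is the gradient in the space variable. For a Polish space $Y$, $\Pp(Y)$ is the set of Borel probability measures on $Y$, with the topology of weak convergence. If $X\subset\R^d$ is compact, we metrize $\Pp(X)$ by the Wasserstein distance $\mathbf W_1$. The space $\mathbf C(\R_+;X)$ carries the topology of locally uniform convergence, and $e_t(\gamma)=\gamma(t)$.

Throughout the paper, we fix a compact set $X\subset\R^d$, a target $\Gamma\subset X$, and a function $w:X\to[0,1]$. The model of \cite{SM} corresponds to $X=\bar\Omega$ and $w\equiv1$.

\subsection{The minimal-time optimal control problem}

Given $k:\R_+\times X\to\R_+$, we set
\[
h(t,x)=w(x)k(t,x)\quad\text{if }x\in X,\qquad h(t,x)=0\quad\text{if }x\notin X.
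\]

\begin{definition}
Let $(t_0,x_0)\in\R_+\times X$.
\begin{enumerate}
\item A Lipschitz curve $\gamma:[t_0,+\infty)\to X$ is \emph{admissible} if $|\dot\gamma(t)|\le h(t,\gamma(t))$ for a.e.\ $t$. Its \emph{control} is $u(t)=\dot\gamma(t)/h(t,\gamma(t))\in\bar B$, with $u(t)=0$ when $h(t,\gamma(t))=0$.
\item Its \emph{exit time} is $\tau(\gamma)=\inf\{s\ge0\mid\gamma(t_0+s)\in\Gamma\}$. The \emph{value function} $\varphi(t_0,x_0)\in[0,+\infty]$ is the infimum of $\tau(\gamma)$ over admissible curves with $\gamma(t_0)=x_0$.
\item Such a curve is \emph{optimal} from $(t_0,x_0)$ if $\tau(\gamma)=\varphi(t_0,x_0)<+\infty$ and $\gamma$ is constant after $t_0+\tau(\gamma)$. It \emph{idles} if $|u|<1$ on a subset of $[t_0,t_0+\tau(\gamma)]$ of positive measure.
\end{enumerate}
\end{definition}

The geometry of the problem enters through the following objects, which do not depend on $k$.

\begin{definition}
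A \emph{route} of length $S\ge0$ is a Lipschitz map $c:[0,S]\to X$ with $|c'|\le w(c)$ a.e. We extend it to $\R$ by constants. We denote by $\ell(x)$ the infimum of the lengths of the routes from $x$ to $\Gamma$, and we set $X_R=\{\ell\le R\}$ and $X_\infty=\{\ell<+\infty\}$.
\end{definition}

Thus $\ell$ is the value function for $k\equiv1$. If $w\equiv1$, it is the geodesic distance to $\Gamma$ in $X$.

\subsection{The minimal-time mean field game and its equilibria}

Let $K:\Pp(X)\times X\to\R_+$. The speed limit of an agent at $x$ at time $t$ is $w(x)K(m_t,x)$.

\begin{definition}
A measure $Q\in\Pp(\mathbf C(\R_+;X))$ is an \emph{equilibrium} with initial condition $m_0$ if $e_{0\#}Q=m_0$ and $Q$-a.e.\ curve $\gamma$ is optimal from $(0,\gamma(0))$ for the function $k_Q(t,x)=K(e_{t\#}Q,x)$.
\end{definition}

\subsection{Hypotheses}

The first hypothesis is assumed everywhere. The numbers $\Kmin\le\Kmax$ and $L$ are positive constants, and $\kappa=\Kmax/\Kmin$.
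\begin{enumerate}[label=\textnormal{(H\arabic*)}]
\item $X$ is compact, $\Gamma\subset X$ is nonempty and closed, and $w:X\to[0,1]$ is upper semicontinuous.
\item $k$ is uniformly continuous, with values in $[\Kmin,\Kmax]$.
\item $|k(t,x)-k(t,y)|\le L|x-y|$ for all $t\ge0$ and $x,y\in X$.
\item $K$ is continuous, with values in $[\Kmin,\Kmax]$.
\item $|K(\nu,x)-K(\nu,y)|\le L|x-y|$ for all $\nu\in\Pp(X)$ and $x,y\in X$.
\end{enumerate}
Hypotheses (H4) and (H5) are the assumptions on $K$ in \cite{SM}. If $m:\R_+\to\Pp(X)$ is Lipschitz continuous and $k(t,x)=K(m_t,x)$, then (H4) implies (H2), because $\Pp(X)\times X$ is compact, and (H5) implies (H3). Some results need only the following weaker forms of (H3) and (H5).
\begin{enumerate}
\item[(H3$'$)] For every $1$-Lipschitz map $c:\R\to X$, two distinct solutions of $\dot\sigma=k(t,c(\sigma))$ on $\R_+$ never meet.
\item[(H5$'$)] For every Lipschitz curve $m:\R_+\to\Pp(X)$, the function $K(m_t,x)$ satisfies (H3$'$).
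\end{enumerate}
Any classical uniqueness criterion, such as Osgood's \cite[Chapter~III]{H}, can be used to check them.

\section{Preliminary results}\label{sec:prelim}

We begin with a compactness lemma. Note that, under (H2), $h$ is upper semicontinuous on $\R_+\times\R^d$.

\begin{lemma}\label{lem:compact}
Assume \textnormal{(H2)}. Let $h_n:\R_+\times\R^d\to[0,\Kmax]$ be Borel functions such that $\limsup_n h_n(t,x_n)\le h(t,x)$ whenever $x_n\to x$. Let $\gamma_n:[t_0,+\infty)\to\R^d$ be Lipschitz curves with $\gamma_n(t_0)\to x_0\in X$ and $|\dot\gamma_n|\le\alpha_nh_n(t,\gamma_n)$ a.e., where $\alpha_n$ is measurable with values in $[0,1]$. Then, along a subsequence, $\alpha_n\to\alpha$ weakly-$*$ in $L^\infty$ and $\gamma_n\to\gamma$ locally uniformly, where $\gamma$ is admissible and $|\dot\gamma|\le\alpha h(t,\gamma)$ a.e.
\end{lemma}

\begin{proof}
The subsequence is given by the Arzel\`a--Ascoli and Banach--Alaoglu theorems. For $a<b$,
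\[
|\gamma_n(b)-\gamma_n(a)|\le\int_a^b\alpha_nh(t,\gamma)\dd t+\int_a^b\bigl(h_n(t,\gamma_n)-h(t,\gamma)\bigr)_+\dd t.
\]
The last integral tends to $0$ by dominated convergence, so $|\dot\gamma|\le\alpha h(t,\gamma)$ a.e. In particular, $\gamma$ is constant on each component of the open set $\{t\mid\gamma(t)\notin X\}$. Since $\gamma(t_0)\in X$, this set is empty.
\end{proof}

Taking $h_n=h$ shows that optimal trajectories exist wherever $\varphi$ is finite, and that $\varphi(t_0,\cdot)$ and $\ell$ are lower semicontinuous. By concatenation of curves, we also have the dynamic programming principle
\begin{equation}\label{eq:dpp}
\varphi(t,\gamma(t))\le s+\varphi(t+s,\gamma(t+s)),\qquad s\ge0,
\end{equation}
for admissible $\gamma$. Equality holds up to the exit time when $\gamma$ is optimal.

The next lemma separates the path of an agent from the way it is traveled. A \emph{clock} for a route $c$, started at $t_0$, is a solution of
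\begin{equation}\label{eq:clock}
\dot\sigma(t)=k(t,c(\sigma(t))),\qquad\sigma(t_0)=0.
\end{equation}
Clocks exist by Peano's theorem.

\begin{lemma}\label{lem:clock}
Assume \textnormal{(H2)}.
\begin{enumerate}
\item Let $\sigma$ be a clock started at $t_0$ for a route $c$ of length $S$. Then $c\circ\sigma$ is admissible, and $\sigma(b)=S$ for exactly one $b$, which satisfies $S/\Kmax\le b-t_0\le S/\Kmin$. Conversely, on any interval $[t_0,b]$, every admissible curve is of this form.
\item We have $\ell/\Kmax\le\varphi\le\ell/\Kmin$. If $\gamma$ is admissible, then $\ell(\gamma(s))\le\ell(\gamma(t))+\Kmax|s-t|$ for all $s,t$.
\item Under \textnormal{(H3)}, write $b=b_c(t_0)$ in \textnormal{(a)}. Then, for $t<t'$,
\[
\kappa^{-1}e^{-LS/\Kmin}\le\frac{b_c(t')-b_c(t)}{t'-t}\le\kappa\,e^{LS/\Kmin}.
\]
\item Under \textnormal{(H3$'$)}, no optimal trajectory idles.
\end{enumerate}
\end{lemma}

\begin{proof}
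The first part of (a) follows from $\Kmin\le\dot\sigma\le\Kmax$. For the converse, take $\sigma(t)=\int_{t_0}^tk(s,\gamma(s))\dd s$ and $c=\gamma\circ\sigma^{-1}$. Item (b) follows from (a), because routes can be reversed and concatenated.

For (c), let $\sigma$ and $\tilde\sigma$ be the clocks started at $t$ and $t'$, and put $b=b_c(t)$, $b'=b_c(t')$, and $\delta=\sigma-\tilde\sigma$. Since $c$ is $1$-Lipschitz, $|\dot\delta|\le L|\delta|$. Moreover $\delta(t')=\sigma(t')$ lies between $\Kmin(t'-t)$ and $\Kmax(t'-t)$. As $b'-t'\le S/\Kmin$, Gr\"onwall's inequality gives
\[
e^{-LS/\Kmin}\delta(t')\le\delta(b')\le e^{LS/\Kmin}\delta(t').
\]
Hence $\delta(b')=\sigma(b')-\sigma(b)$ is positive and lies between $\Kmin(b'-b)$ and $\Kmax(b'-b)$. This proves (c).

For (d), let $\gamma$ be optimal from $(t_0,x_0)$ with control $u$, and put $b=t_0+\tau(\gamma)$ and $\alpha=(1+|u|)/2$. The map $\tilde\sigma(t)=\int_{t_0}^t\alpha(s)k(s,\gamma(s))\dd s$ is bi-Lipschitz on $[t_0,b]$. Since $|u|\le\alpha$, the curve $c=\gamma\circ\tilde\sigma^{-1}$ is a route, of length $S=\tilde\sigma(b)$. Let $\sigma_s$ solve the differential equation in \eqref{eq:clock} with $\sigma_s(s)=\tilde\sigma(s)$. We have $\dot{\tilde\sigma}=\alpha k(t,c(\tilde\sigma))\le k(t,c(\tilde\sigma))$. By uniqueness and the comparison theorem for scalar equations \cite[Chapter~III]{H}, $\tilde\sigma\le\sigma_s$ on $[s,b]$.

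If $\gamma$ idles, then $\tilde\sigma$ is not a solution, so $\tilde\sigma(s)<\sigma_{t_0}(s)$ for some $s$. By (H3$'$), $S\le\sigma_s(b)<\sigma_{t_0}(b)$. The admissible curve $c\circ\sigma_{t_0}$ then reaches $\Gamma$ before time $b$, a contradiction.
\end{proof}

By (b), an equilibrium can exist only if $m_0(X_\infty)=1$. This condition is also sufficient. The proof differs from those in \cite{MS,M} in that it uses no continuity of the value function in $x$.

\begin{proposition}\label{prop:exist}
Assume \textnormal{(H4)} and \textnormal{(H5$'$)}, and let $m_0\in\Pp(X)$ satisfy $m_0(X_\infty)=1$. Then there is an equilibrium with initial condition $m_0$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the compact set of $\Kmax$-Lipschitz curves $\R_+\to X$. The set $\mathcal Q=\{Q\in\Pp(\mathcal C)\mid e_{0\#}Q=m_0\}$ is nonempty, convex, and compact. For $Q\in\mathcal Q$, let $\varphi_Q$ be the value function for $k_Q$.

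Let $\theta(\gamma)$ be the infimum of the times after which $\gamma$ is constant with value in $\Gamma$. The function $\theta:\mathcal C\to[0,+\infty]$ is lower semicontinuous. If $\gamma$ is admissible for $k_Q$, then $\theta(\gamma)\ge\varphi_Q(0,\gamma(0))$, and $\gamma$ is optimal exactly when these two numbers are equal and finite. Admissible curves form a closed set by Lemma~\ref{lem:compact}. Optimal curves therefore form a Borel set, which $e_0$ maps onto $X_\infty$. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{Ke}, this map has an $m_0$-measurable section. Hence the convex set $F(Q)$ of measures in $\mathcal Q$ that are concentrated on optimal curves for $k_Q$ is nonempty.

We show that $F$ has a closed graph. Let $Q_n\to Q$ and $Q_n'\to Q'$, with $Q_n'\in F(Q_n)$. Then $k_{Q_n}\to k_Q$ locally uniformly. Every curve in the support of $Q'$ is a limit of curves in the supports of the $Q_n'$, so it is admissible for $k_Q$ by Lemma~\ref{lem:compact}. For a fixed route, the clocks for $k_{Q_n}$ converge to the clock for $k_Q$, by compactness and uniqueness, and so do their arrival times. Lemma~\ref{lem:clock}(a) then gives $\limsup_n\varphi_{Q_n}(0,x)\le\varphi_Q(0,x)$ for every $x$. Consequently,
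\[
\int\arctan\theta\dd Q'\le\liminf_{n}\int\arctan\varphi_{Q_n}(0,x)\dd m_0\le\int\arctan\varphi_Q(0,x)\dd m_0.
\]
It follows that $\theta(\gamma)=\varphi_Q(0,\gamma(0))<+\infty$ for $Q'$-a.e.\ $\gamma$, that is, $Q'\in F(Q)$. The Kakutani--Fan--Glicksberg theorem provides a fixed point of $F$, which is an equilibrium.
\end{proof}

We finally recall the superposition principle. The version below is obtained by applying \cite[Theorem~8.2.1]{AGS} on each interval $[j,j+1]$ and gluing the resulting measures along their common marginals.

\begin{proposition}\label{prop:super}
Let $m:\R_+\to\Pp(X)$ be continuous and $V:\R_+\times X\to\R^d$ be bounded and Borel. Assume that $\partial_tm+\diverg(mV)=0$ in the sense of distributions in $\R_+^*\times\R^d$. Then there is $Q\in\Pp(\mathbf C(\R_+;X))$, with $e_{t\#}Q=m_t$ for all $t$, concentrated on Lipschitz curves such that $\dot\gamma(t)=V(t,\gamma(t))$ for a.e.\ $t$. In particular, $m$ is Lipschitz continuous.
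\end{proposition}

\section{Further properties of the optimal control problem}\label{sec:ocp}

Hypothesis (H2) is assumed in all the results of this section. We study the Hamilton--Jacobi equation
\begin{equation}\label{eq:HJ}
-\partial_t\varphi+h|\nabla\varphi|-1=0\quad\text{in }\R_+\times(X\setminus\Gamma),\qquad\varphi=0\quad\text{on }\R_+\times\Gamma,
\end{equation}
through its classical subsolutions.

\begin{definition}\label{def:sub}
A \emph{subsolution} is a bounded function $\phi\in\mathbf C^1(\R_+\times\R^d)$ such that
\[
h|\nabla\phi|\le1+\partial_t\phi\quad\text{on }\R_+\times X,\qquad\phi\le0\quad\text{on }\R_+\times\Gamma.
\]
An \emph{approximating sequence} of $f:\R_+\times X\to[0,+\infty]$ is a sequence of subsolutions $\phi_n\ge-1$ that converges to $f$ pointwise on $\R_+\times X$. It is \emph{tame} if, for every $R\ge0$, there is $\Lambda_R\ge1$ such that
\[
\Lambda_R^{-1}\le1+\partial_t\phi_n\le\Lambda_R\quad\text{on }\R_+\times X_R,\text{ for all }n.
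\]
\end{definition}

\subsection{Penalized optimal control problem}

Set $L_n=L$ if (H3) is assumed, and $L_n=n$ otherwise. For $x\in\R^d$, define
\begin{align*}
k_n(t,x)&=\max\Bigl\{\Kmin,\ \max_{y\in X}\bigl(k(t,y)-L_n|x-y|\bigr)\Bigr\},\\
w_n(x)&=\max\Bigl\{0,\ \max_{y\in X}\bigl(w(y)-n|x-y|\bigr)\Bigr\},
\end{align*}
and $h_n=w_nk_n$. Each $h_n$ is uniformly continuous, and Lipschitz continuous in $x$ uniformly in $t$. The sequence $(h_n)$ decreases to $h$ on $\R_+\times\R^d$, so it satisfies the assumption of Lemma~\ref{lem:compact}. The state constraint is carried by the factor $w_n$ alone. In particular, under (H3), the Lipschitz constant of $k_n$ does not grow with $n$.

Let $\epsilon\in[0,\frac12]$ and $(t,x)\in\R_+\times\R^d$. Given $T\ge0$ and a measurable $u:[t,t+T]\to\bar B$, let $\gamma$ solve $\dot\gamma=h_n(s,\gamma)u$ with $\gamma(t)=x$. We set
\begin{equation}\label{eq:psi}
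\psi_n^\epsilon(t,x)=\min\Bigl\{n,\ \inf_{u,T}\Bigl[\int_t^{t+T}\bigl(1-\epsilon+\epsilon|u(s)|\bigr)\dd s+n\,d_\Gamma(\gamma(t+T))\Bigr]\Bigr\}.
\end{equation}
The parameter $\epsilon$ rewards idling. Only the case $\epsilon=0$ is needed for Theorem~\ref{thm:main}. Note that $0\le(1-\epsilon)\psi_n^0\le\psi_n^\epsilon\le n$, and that $\psi_n^\epsilon=0$ on $\R_+\times\Gamma$.

\begin{lemma}\label{lem:psi}
The following assertions hold.
\begin{enumerate}
\item The function $\psi_n^\epsilon$ is Lipschitz continuous, with a constant $M_n^\epsilon\ge1$, and
\[
1+\partial_t\psi_n^\epsilon\ge\max\{\epsilon,\,h_n|\nabla\psi_n^\epsilon|\}\quad\text{a.e.\ in }\R_+\times\R^d.
\]
\item On $\R_+\times X$, the sequence $(\psi_n^\epsilon)_n$ increases to a function $\varphi^\epsilon\le\varphi$, and $\varphi^0=\varphi$.
\item If $x\in X_\infty$ and no optimal trajectory from $(t,x)$ idles, then $\varphi(t,x)-\varphi^\epsilon(t,x)=o(\epsilon)$ as $\epsilon\to0$.
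\item Under \textnormal{(H3)}, for each $R$ there is $\Lambda_R\ge1$, independent of $n$, such that $\Lambda_R^{-1}\le1+\partial_t\psi_n^0\le\Lambda_R$ at a.e.\ $(t,x)$ with $d_{X_R}(x)<1/M_n^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\psi=\psi_n^\epsilon$. Only times $T\le2n$ matter in \eqref{eq:psi}. Using the same control from two starting points and applying Gr\"onwall's inequality, we see that $\psi$ is $M$-Lipschitz in $x$, for some $M\ge n$ independent of $t$. Concatenation gives, for every control on $[t,t+s]$,
\begin{equation}\label{eq:dpp-psi}
\psi(t,x)\le\int_t^{t+s}(1-\epsilon+\epsilon|u|)\dd r+\psi(t+s,\gamma(t+s)).
\end{equation}
In particular, $\psi(t,x)\le s+\psi(t+s,x)$.

Now let $(u,T)$ be a competitor at $(t,x)$, with cost $J$. If $T\ge s$, then $\psi(t+s,\gamma(t+s))\le J$, so $\psi(t+s,x)\le J+M\Kmax s$. If $T<s$, then $\psi(t+s,x)\le nd_\Gamma(x)\le J+n\Kmax s$. Hence $\psi(t+s,x)\le\psi(t,x)+M\Kmax s$, and $\psi$ is Lipschitz continuous. At a point of differentiability, apply \eqref{eq:dpp-psi} with $u=0$ and with every constant unit control, divide by $s$, and let $s\to0$. This gives the stated inequality.

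(b) We have $h\le h_{n+1}\le h_n$. A trajectory for a smaller speed is also a trajectory for a larger speed, with a control of smaller norm. Thus $\psi_n^\epsilon\le\psi_{n+1}^\epsilon\le\varphi$ on $\R_+\times X$.

Suppose that $\varphi^\epsilon(t,x)<+\infty$. For large $n$, choose competitors $(u_n,T_n)$ of cost at most $\varphi^\epsilon(t,x)+1/n$, and extend $u_n$ by $0$. The times $T_n$ are bounded and $d_\Gamma(\gamma_n(t+T_n))\to0$. Lemma~\ref{lem:compact}, with $\alpha_n=|u_n|$, yields an admissible curve $\gamma$ starting from $(t,x)$, a function $\alpha$ with values in $[0,1]$, and a time $T$ such that
\begin{equation}\label{eq:triple}
|\dot\gamma|\le\alpha h(s,\gamma),\qquad\gamma(t+T)\in\Gamma,\qquad T-\epsilon\int_t^{t+T}(1-\alpha)\dd s\le\varphi^\epsilon(t,x).
\end{equation}
Since $T\ge\varphi(t,x)$, the case $\epsilon=0$ gives $\varphi^0=\varphi$.

(c) Let $(\gamma_\epsilon,\alpha_\epsilon,T_\epsilon)$ satisfy \eqref{eq:triple}, and put $I_\epsilon=\int_t^{t+T_\epsilon}(1-\alpha_\epsilon)\dd s$. At the point $(t,x)$,
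\[
\varphi\le T_\epsilon\le\varphi^\epsilon+\epsilon I_\epsilon\le\varphi+\epsilon T_\epsilon.
\]
Hence $T_\epsilon\to\varphi(t,x)$ and $0\le\varphi-\varphi^\epsilon\le\epsilon I_\epsilon$. By Lemma~\ref{lem:compact}, every sequence $\epsilon_j\to0$ has a subsequence along which $(\gamma_\epsilon,\alpha_\epsilon)$ converges to some $(\gamma,\alpha)$. The curve $\gamma$, stopped at time $t+\varphi(t,x)$, is optimal, and its control satisfies $|u|\le\alpha$. Since it does not idle, $\alpha=1$ a.e.\ before that time. Therefore $I_\epsilon\to0$.

(d) Let $d_{X_R}(x)<1/M_n^0$. By (b) and Lemma~\ref{lem:clock}(b), $\psi_n^0(t,x)\le R/\Kmin+1$ for all $t$. The proofs of Lemma~\ref{lem:clock}(a) and (c) do not use compactness, and they apply with $(\R^d,w_n,k_n)$ in place of $(X,w,k)$. Thus
\[
t+\psi_n^0(t,x)=\min\Bigl\{t+n,\ \inf_c\bigl[b_c(t)+n\,d_\Gamma(c(S))\bigr]\Bigr\},
\]
where $c:[0,S]\to\R^d$ ranges over the routes for $w_n$ that start at $x$. Routes with $S>S_R:=\Kmax(R/\Kmin+2)$ satisfy $b_c(t)-t>R/\Kmin+2$, so they can be discarded, for all $t$ at once. By Lemma~\ref{lem:clock}(c), each remaining function of $t$ has difference quotients in $[\Lambda_R^{-1},\Lambda_R]$, where $\Lambda_R=\kappa e^{LS_R/\Kmin}$. The same is then true of their infimum.
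\end{proof}

\begin{proposition}\label{prop:smooth}
For all $n$ and $\epsilon$, there is a smooth subsolution $\phi_n^\epsilon$ such that
\[
\psi_n^\epsilon-2^{-n}\le\phi_n^\epsilon\le\psi_n^\epsilon,\qquad1+\partial_t\phi_n^\epsilon\ge\epsilon.
\]
The sequence $(\phi_n^0)$ is an approximating sequence of $\varphi$. Under \textnormal{(H3)}, it can be chosen tame.
\end{proposition}

\begin{proof}
Write $\psi=\psi_n^\epsilon$ and $M=M_n^\epsilon$, and let $\omega_n$ be a modulus of continuity of $h_n$. For $0<\delta\le1/M$, let $\rho$ be a smooth probability density with compact support in $\{(s,y)\mid s>0,\ |(s,y)|<\delta\}$. Set
\[
\bar\psi(t,x)=\int\psi(t+s,x+y)\rho(s,y)\dd s\dd y,\qquad\eta=M\omega_n(\delta),\qquad\phi=\frac{\bar\psi-M\delta}{1+\eta}.
\]
We have $|\bar\psi-\psi|\le M\delta$. By Lemma~\ref{lem:psi}(a), $h|\nabla\bar\psi|\le h_n|\nabla\bar\psi|\le1+\partial_t\bar\psi+\eta$. It follows that $\phi$ is a subsolution and that $\psi-2M\delta-n\eta\le\phi\le\psi$. We take $\phi_n^\epsilon=\phi$, with $\delta$ so small that $2M\delta+n\eta\le2^{-n}$. Finally,
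\[
1+\partial_t\phi=\frac{\eta+(1+\partial_t\bar\psi)}{1+\eta}
\]
is a convex combination of $1$ and $1+\partial_t\bar\psi$. The remaining assertions follow from Lemma~\ref{lem:psi}(a), (b), and (d).
\end{proof}

\subsection{The Hamilton--Jacobi equation}

Following Soner \cite{So}, we express the state constraint by requiring the supersolution inequality on the whole of $X\setminus\Gamma$. The set $X$ may have no interior, so we replace the viscosity subsolution inequality by approximation with classical subsolutions.

\begin{definition}\label{def:HJ}
A lower semicontinuous function $f:\R_+\times X\to[0,+\infty]$ is a \emph{solution} of \eqref{eq:HJ} if the following two conditions hold.
\begin{enumerate}
\item If $\xi\in\mathbf C^1(\R_+\times\R^d)$ and $f-\xi$ has a finite local minimum, relative to $\R_+\times X$, at a point $(t,x)$ with $x\notin\Gamma$, then $-\partial_t\xi+h|\nabla\xi|\ge1$ at $(t,x)$.
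\item The function $f$ has an approximating sequence.
\end{enumerate}
\end{definition}

Condition (b) implies that $f=0$ on $\R_+\times\Gamma$.

\begin{theorem}\label{thm:HJ}
The value function is the unique solution of \eqref{eq:HJ}, and every subsolution satisfies $\phi\le\varphi$ on $\R_+\times X$.
\end{theorem}

\begin{proof}
The function $\varphi=\sup_n\psi_n^0$ is lower semicontinuous, and it satisfies (b) by Proposition~\ref{prop:smooth}. Let $\xi$ and $(t,x)$ be as in (a), and let $\gamma$ be optimal from $(t,x)$. Equality in \eqref{eq:dpp} gives $\xi(t+s,\gamma(t+s))-\xi(t,x)\le-s$ for small $s>0$. Since $h$ is upper semicontinuous, $|\gamma(t+s)-x|\le s\,h(t,x)+o(s)$. Dividing by $s$ and letting $s\to0$, we obtain $\partial_t\xi-h|\nabla\xi|\le-1$. Hence $\varphi$ is a solution.

Let now $f$ be any solution, $\phi$ a subsolution, and $\delta\in(0,\frac12)$. Put $\xi=(1-2\delta)\phi-\delta t$. The function $f-\xi$ is lower semicontinuous, nonnegative on $\R_+\times\Gamma$, and tends to $+\infty$ as $t\to+\infty$, uniformly in $x$. If it takes a negative value, it attains its minimum at a point with $x\notin\Gamma$. At that point,
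\[
1\le-\partial_t\xi+h|\nabla\xi|\le(1-2\delta)+\delta,
\]
which is absurd. Letting $\delta\to0$, we get $\phi\le f$. Applying this to the approximating sequences of two solutions shows that they coincide.
\end{proof}

\subsection{Characterization of optimal controls}

For a subsolution $\phi$ and a velocity $v$ with $|v|\le h(t,x)$, we define the \emph{excess}
\[
\E\phi(t,x,v)=1+\partial_t\phi(t,x)+v\cdot\nabla\phi(t,x)\ge0.
\]
Along an admissible curve,
\begin{equation}\label{eq:chain}
\int_a^b\E\phi(t,\gamma,\dot\gamma)\dd t=b-a+\phi(b,\gamma(b))-\phi(a,\gamma(a)).
\end{equation}

\begin{lemma}\label{lem:excess}
Let $\gamma$ be admissible, with $x_0=\gamma(t_0)\in X_\infty$, and let $E=\{t\ge t_0\mid\gamma(t)\notin\Gamma\}$.
\begin{enumerate}
\item If $\gamma$ is optimal, then $\int_E\E\phi(t,\gamma,\dot\gamma)\dd t\le(\varphi-\phi)(t_0,x_0)$ for every subsolution $\phi$.
\item Suppose that $\dot\gamma=0$ a.e.\ outside $E$, and that some approximating sequence of $\varphi$ satisfies $\int_{E\cap[t_0,b]}\E\phi_n(t,\gamma,\dot\gamma)\dd t\to0$ for every $b$. Then $\gamma$ is optimal.
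\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:chain} on $[t_0,t_0+\varphi(t_0,x_0)]$ and use that $\phi\le0$ on $\Gamma$.

For (b), note that $\varphi$ is finite along $\gamma$, by Lemma~\ref{lem:clock}(b). If $(a,b)\subset E$, passing to the limit in \eqref{eq:chain} gives
\[
0\le\varphi(b,\gamma(b))=\varphi(a,\gamma(a))-(b-a).
\]
With $a=t_0$, this shows that $\tau(\gamma)\le\varphi(t_0,x_0)$. It also shows that no such interval has $\gamma(a)\in\Gamma$. Thus $\gamma$ stays in $\Gamma$ after its exit time, and it is constant from then on.
\end{proof}

To extract the control from the excess, we associate with a subsolution the Borel field
\[
p[\phi]=\frac{h\,\nabla\phi}{1+\partial_t\phi}\in\bar B\qquad\text{on }\R_+\times X,
\]
with $p[\phi]=0$ where the denominator vanishes. If $p[\phi_n](t,x)$ converges to a unit vector $N$, then $h(t,x)>0$ and $\nabla\phi_n/|\nabla\phi_n|\to N$ at $(t,x)$. Where $1+\partial_t\phi>0$, we have, for $p=p[\phi]$ and $u\in\bar B$,
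\begin{equation}\label{eq:identity}
2\,\E\phi(t,x,hu)=(1+\partial_t\phi)\bigl(|p+u|^2+(1-|p|^2)+(1-|u|^2)\bigr).
\end{equation}
Indeed, both sides are equal to $2(1+\partial_t\phi)(1+p\cdot u)$.

\begin{theorem}\label{thm:control}
Assume \textnormal{(H3)}, and let $(\phi_n)$ be a tame approximating sequence of $\varphi$. Let $\gamma$, $x_0$, and $E$ be as in Lemma~\ref{lem:excess}, and let $u$ be the control of $\gamma$. Then $\gamma$ is optimal if and only if the following conditions hold:
\begin{enumerate}
\item $u=0$ a.e.\ outside $E$, and $|u|=1$ a.e.\ in $E$;
\item $p[\phi_n](t,\gamma(t))\to-u(t)$ in measure on bounded subsets of $E$.
\end{enumerate}
In that case, with $R=\kappa\,\ell(x_0)$,
\begin{equation}\label{eq:L2}
\int_E\bigl|p[\phi_n](t,\gamma(t))+u(t)\bigr|^2\dd t\le2\Lambda_R\,(\varphi-\phi_n)(t_0,x_0).
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma$ be optimal. By Lemma~\ref{lem:clock}(b) and equality in \eqref{eq:dpp}, $\ell(\gamma(t))\le\Kmax\varphi(t_0,x_0)\le R$ for all $t$. Lemma~\ref{lem:excess}(a), identity \eqref{eq:identity}, and tameness give
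\[
\int_E\Bigl(\bigl|p[\phi_n](t,\gamma)+u\bigr|^2+1-|u|^2\Bigr)\dd t\le2\Lambda_R\,(\varphi-\phi_n)(t_0,x_0).
\]
The right-hand side tends to $0$. This proves (a), (b), and \eqref{eq:L2}.

Conversely, assume (a) and (b), and fix $b>t_0$. By Lemma~\ref{lem:clock}(b), $\gamma([t_0,b])\subset X_{R'}$ for some $R'$. On $E\cap[t_0,b]$, we then have
\[
0\le\E\phi_n(t,\gamma,\dot\gamma)\le\Lambda_{R'}\bigl(1+p[\phi_n](t,\gamma)\cdot u\bigr).
\]
The right-hand side is bounded and tends to $0$ in measure. Lemma~\ref{lem:excess}(b) shows that $\gamma$ is optimal.
\end{proof}

\begin{corollary}\label{cor:feedback}
Assume \textnormal{(H3)}, and suppose that $\varphi$ is finite and continuous. Then there are a tame approximating sequence $(\phi_n)$ and a Borel set $\mathcal D\subset\R_+\times(X\setminus\Gamma)$, on which $N=\lim_n\nabla\phi_n/|\nabla\phi_n|$ exists, with the following property. A Lipschitz curve $\gamma:[t_0,+\infty)\to X$ is optimal if and only if, for a.e.\ $t$, either $\gamma(t)\in\Gamma$ and $\dot\gamma(t)=0$, or
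\[
(t,\gamma(t))\in\mathcal D\quad\text{and}\quad\dot\gamma(t)=-h(t,\gamma(t))N(t,\gamma(t)).
\]
\end{corollary}

\begin{proof}
By Dini's theorem, $\psi_n^0\to\varphi$ uniformly on compact subsets of $\R_+\times X$. Choose a subsequence $(\phi_n)$ of $(\phi_n^0)$ such that $\varphi-\phi_n\le2^{-n}$ on $[0,n]\times X$. Let $\mathcal D$ be the set of points with $x\notin\Gamma$ at which $p[\phi_n]$ converges to a unit vector. If $\gamma$ is optimal, the right-hand side of \eqref{eq:L2} is summable in $n$, so $p[\phi_n](t,\gamma(t))\to-u(t)$ for a.e.\ $t\in E$. Both implications now follow from Theorem~\ref{thm:control}.
\end{proof}

\begin{remark}
Under (H3), $\varphi$ is finite and continuous as soon as $X=X_\infty$ and, for each $x\in X$, points $y\to x$ can be joined to $x$ by routes whose lengths tend to $0$. Indeed, $\varphi(\cdot,x)$ is Lipschitz continuous by tameness. Following such routes gives $\varphi(t',y)\le s+\varphi(t'+s,x)$ with $s\to0$, so $\varphi$ is upper semicontinuous. If $\inf_Xw>0$, this covers all quasiconvex sets, and the closure of any bounded connected open set that is locally the strict epigraph of a continuous function.
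\end{remark}

\subsection{The normalized gradient}

In this subsection, $\mu$ is a Borel measure on $\R_+\times(X\setminus\Gamma)$ that is finite on each set $\{t\le b\}$. Convergence in $\mu$-measure is understood on each of these sets.

\begin{definition}\label{def:ngrad}
A Borel field $N$ of unit vectors is the \emph{normalized gradient of $\varphi$ relative to $\mu$} if $p[\phi_n]\to N$ in $\mu$-measure for every tame approximating sequence $(\phi_n)$ of $\varphi$. We then write $N=\ngrad$.
\end{definition}

Under (H3), tame sequences exist, so $\ngrad$ is unique $\mu$-a.e.\ when it exists. If $\mu$ is concentrated on $\R_+\times X_\infty$, the convergence in the definition amounts to
\[
\frac{\nabla\phi_n}{|\nabla\phi_n|}\to\ngrad\qquad\text{and}\qquad-\partial_t\phi_n+h|\nabla\phi_n|-1\to0\qquad\text{in $\mu$-measure}.
\]
The definition does not refer to trajectories. It agrees with the classical notion for absolutely continuous measures in the interior of $X$.

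\begin{proposition}
Assume \textnormal{(H3)}. Let $U\subset X_\infty\setminus\Gamma$ be open in $\R^d$, with $\inf_Uw>0$. If $\mu$ is concentrated on $\R_+\times U$ and is absolutely continuous with respect to the Lebesgue measure, then $\ngrad$ exists and equals $\nabla\varphi/|\nabla\varphi|$ $\mu$-a.e.
\end{proposition}

\begin{proof}
Let $Z=(0,b)\times B'$, where $B'\subset U$ is an open ball. The function $\ell$ is bounded on $B'$, so any tame approximating sequence is uniformly Lipschitz on $Z$. Hence $\varphi$ is Lipschitz on $Z$, and the derivatives of $\phi_n$ converge weakly-$*$ to those of $\varphi$. Convex constraints pass to the limit, so $1+\partial_t\varphi>0$ and $h|\nabla\varphi|\le1+\partial_t\varphi$ a.e.\ in $Z$. Definition~\ref{def:HJ}(a) gives the reverse inequality at points of differentiability. Thus $N=\nabla\varphi/|\nabla\varphi|$ is defined a.e., and
\[
\int_Z\E\phi_n(t,x,-hN)\dd t\dd x\to\int_Z\bigl(1+\partial_t\varphi-h|\nabla\varphi|\bigr)\dd t\dd x=0.
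\]
By \eqref{eq:identity} and tameness, $p[\phi_n]\to N$ in $L^2(Z)$. Countably many sets $Z$ cover $\R_+^*\times U$, and the conclusion follows.
\end{proof}

In \cite[Sections~4.3 and~4.4]{SM}, a unit vector $u$ pointing into $X$ is a \emph{direction of maximal descent} at $(t,x)$ when $\varphi(t+s,x+sk(t,x)u)=\varphi(t,x)-s+o(s)$ as $s\to0^+$. The normalized gradient is defined there only at points with a single such direction. The next example shows why a different definition is needed.

\begin{example}\label{ex:comb}
Let $C\subset[0,1]$ be a Cantor set of positive Lebesgue measure containing $0$ and $1$. Take $w\equiv1$, $K\equiv1$, and
\[
X=\bigl([0,1]\times\{0\}\bigr)\cup\{(x,y)\mid x\in C,\ -1\le y\le1-x\},\qquad\Gamma=\{(x,1-x)\mid x\in C\}.
\]
A Lipschitz curve in $X$ has $\dot x=0$ where $y\ne0$, and $\dot y=0$ a.e.\ where $y=0$. Hence $x+y$ increases at rate at most $1$ along admissible curves, and $\varphi(t,x,y)=1-x-y$.

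The curve $\gamma_1(t)=(\min\{t,1\},0)$ is optimal, so $\delta_{\gamma_1}$ is an equilibrium. For $t\in C\setminus\{1\}$, both $(1,0)$ and $(0,1)$ are directions of maximal descent at $\gamma_1(t)$. The normalized gradient of \cite{SM} is therefore undefined during a set of times of positive measure.

Moreover, let $x\in(0,1)$ be a density point of $C$, and let $z=(x,y)$ with $-1<y<1-x$. Then the rescaled sets $(X-z)/r$ converge to $\R^2$ as $r\to0$, and $\varphi$ is the same affine function near all these points. The curve $\gamma_1$ crosses such points with velocity $(1,0)$ for a.e.\ $t\in C$. The optimal trajectory that climbs from $(x,0)$ crosses them with velocity $(0,1)$. No formula involving only the tangent cone of $X$ and the first-order expansion of $\varphi$ can give both velocities.

The definition of \cite{SM} also fails for closures of domains. Let $(a_i,b_i)$ be the middle thirds of the components of $[0,1]\setminus C$, and consider the connected open set
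\[
\Omega=\bigl((0,1)\times(-1,0)\bigr)\cup\bigcup_i\bigl((a_i,b_i)\times[0,1-a_i)\bigr).
\]
Take $X=\bar\Omega$, and let $\Gamma$ be the closure of $\bigcup_i[a_i,b_i]\times\{1-a_i\}$. Then $X$ contains the segments $\{x\}\times[0,1-x]$ for $x\in C$. A curve that meets the horizontal axis for the last time at $(s,0)$ must still climb at least $1-s$ to reach $\Gamma$. Hence $\varphi=1-x-y$ on $[0,1]\times\{0\}$ and on these segments. The curve $\gamma_1$ is again optimal, with two directions of maximal descent for $t\in C\setminus\{1\}$.
\end{example}

\section{The MFG system}\label{sec:system}

Let $m:\R_+\to\Pp(X)$ be a continuous curve with initial value $m_0$. Throughout this section, we associate with $m$ the function $k(t,x)=K(m_t,x)$, the speed $h=wk$, and the measure
\[
\dd\mu(t,x)=\mathbf 1_{X\setminus\Gamma}(x)\dd m_t(x)\dd t,
\]
which describes the agents who have not yet arrived. Definitions~\ref{def:sub}, \ref{def:HJ}, and~\ref{def:ngrad} make sense for this $k$. We can now state our main result.

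\begin{theorem}\label{thm:main}
Assume \textnormal{(H1)}, \textnormal{(H4)}, and \textnormal{(H5)}, and let $m_0\in\Pp(X)$ satisfy $m_0(X_\infty)=1$. For a continuous curve $m:\R_+\to\Pp(X)$ starting at $m_0$, the following assertions are equivalent.
\begin{enumerate}
\item There is an equilibrium $Q$ such that $m_t=e_{t\#}Q$ for all $t\ge0$.
\item There is a function $\varphi$ such that $(m,\varphi)$ solves the MFG system
\begin{equation}\label{eq:MFG}
\left\{\begin{aligned}
&\partial_tm_t-\diverg\bigl(m_t\,\mathbf 1_{X\setminus\Gamma}\,wK(m_t,\cdot)\,\ngrad\bigr)=0&&\text{in }\R_+^*\times\R^d,\\
&-\partial_t\varphi+wK(m_t,\cdot)|\nabla\varphi|-1=0&&\text{in }\R_+\times(X\setminus\Gamma),\\
&\varphi=0&&\text{on }\R_+\times\Gamma,\\
&m|_{t=0}=m_0.
\end{aligned}\right.
\end{equation}
Here $\varphi$ is a solution in the sense of Definition~\ref{def:HJ}, it has a normalized gradient $\ngrad$ relative to $\mu$, and the first equation holds in the sense of distributions.
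\item The same holds with $\ngrad$ replaced by a Borel field $N$ of unit vectors such that $p[\phi_n]\to N$ in $\mu$-measure for \emph{one} tame approximating sequence of $\varphi$.
\end{enumerate}
In that case, $\varphi$ is the value function, and every equilibrium as in \textnormal{(a)} is concentrated on curves that satisfy $\dot\gamma=-h\,\ngrad(t,\gamma)$ a.e.\ until they reach $\Gamma$. System \eqref{eq:MFG} has at least one solution.
\end{theorem}

\begin{proof}
Assume (a). Then $m$ is Lipschitz continuous, so $k$ satisfies (H2) and (H3). The value function $\varphi$ solves \eqref{eq:HJ} by Theorem~\ref{thm:HJ}. Let $\lambda$ be the restriction of $\mathrm dt\otimes Q$ to $\{(t,\gamma)\mid\gamma(t)\notin\Gamma\}$. Its image under $(t,\gamma)\mapsto(t,\gamma(t))$ is $\mu$. Denote by $u(t,\gamma)$ the control of $\gamma$ at time $t$, which is a Borel function of $(t,\gamma)$.

By Theorem~\ref{thm:control}, $|u|=1$ $\lambda$-a.e. By \eqref{eq:L2} and dominated convergence in $\gamma$, every tame approximating sequence satisfies
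\begin{equation}\label{eq:conv}
\int_{\{t\le b\}}\bigl|p[\phi_n](t,\gamma(t))+u(t,\gamma)\bigr|^2\dd\lambda\to0\qquad\text{for all }b>0.
\end{equation}
Fix one such sequence, which exists by Proposition~\ref{prop:smooth}, and extract a subsequence along which the integrand tends to $0$ $\lambda$-a.e. Let $N(t,x)$ be the limit of $p[\phi_n](t,x)$ along this subsequence when this limit exists and is a unit vector, and let $N(t,x)$ be a fixed unit vector otherwise. Then
\[
u(t,\gamma)=-N(t,\gamma(t))\qquad\lambda\text{-a.e.}
\]
Inserting this in \eqref{eq:conv} shows that $p[\phi_n]\to N$ in $\mu$-measure for every tame approximating sequence. Thus $N=\ngrad$.

Consequently, $Q$-a.e.\ curve is an integral curve of $V=-\mathbf 1_{X\setminus\Gamma}\,h\,\ngrad$. For $\xi\in\mathbf C_c^\infty(\R_+^*\times\R^d)$, we obtain
\[
0=\int\!\!\int_0^\infty\frac{\mathrm d}{\mathrm dt}\xi(t,\gamma(t))\dd t\dd Q(\gamma)=\int_0^\infty\!\!\int_X\bigl(\partial_t\xi+V\cdot\nabla\xi\bigr)\dd m_t\dd t.
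\]
This proves (b) and the assertion on trajectories.

If (b) or (c) holds, the continuity equation and Proposition~\ref{prop:super} show that $m$ is Lipschitz continuous. Hence (H2) and (H3) hold, and $\varphi$ is the value function by Theorem~\ref{thm:HJ}. Since tame approximating sequences exist, (b) implies (c).

Assume (c), and let $Q$ be given by Proposition~\ref{prop:super} for $V=-\mathbf 1_{X\setminus\Gamma}\,hN$. Up to a subsequence, which is still tame, $p[\phi_n]\to N$ $\mu$-a.e. In particular, $h>0$ $\mu$-a.e. By Fubini's theorem, $Q$-a.e.\ curve $\gamma$ has the following properties. It is admissible and starts in $X_\infty$. Its control vanishes for a.e.\ $t$ with $\gamma(t)\in\Gamma$. For a.e.\ other $t$, its control is the unit vector $-N(t,\gamma(t))=-\lim_np[\phi_n](t,\gamma(t))$. By Theorem~\ref{thm:control}, $\gamma$ is optimal. Since $k=k_Q$, the measure $Q$ is an equilibrium, and (a) holds.

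Finally, a solution of \eqref{eq:MFG} exists by Proposition~\ref{prop:exist} and the implication from (a) to (b).
\end{proof}

\begin{remark}
Let $X=\bar\Omega$, where $\Omega$ is a bounded domain with $\mathbf C^{1,1}$ boundary, and let $w\equiv1$. The normalized gradient of \cite{SM} is also opposite to the control along optimal trajectories \cite[Section~4.4]{SM}. It therefore agrees $\mu$-a.e.\ with ours at an equilibrium, and \eqref{eq:MFG} contains the continuity equation of \cite[Theorem~5.2]{SM}. That theorem includes two further conditions on $\partial\Omega\setminus\Gamma$, both involving the outer normal. They hold at every equilibrium, hence for every solution of \eqref{eq:MFG}, and need not be imposed.

On the other hand, the continuity equation of \cite{SM} is tested only away from $\Gamma$. It does not determine the distribution of the agents who have arrived, although $K$ may depend on it. Testing on all of $\R^d$ supplies this information, which the converse requires.
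\end{remark}

We conclude by dropping (H5). Tame sequences are then no longer available, and the formula for the velocity is replaced by the relation $V\cdot\nabla\varphi=-h|\nabla\varphi|$. To give it a meaning, observe that
\[
\E\phi(t,x,V)=\bigl(1+\partial_t\phi-h|\nabla\phi|\bigr)+\bigl(h|\nabla\phi|+V\cdot\nabla\phi\bigr)
\]
is a sum of two nonnegative terms. They measure the defects in the Hamilton--Jacobi equation and in this relation.

\begin{theorem}\label{thm:continuous}
Assume only \textnormal{(H1)} and \textnormal{(H4)}, and let $m_0(X_\infty)=1$.
\begin{enumerate}
\item A continuous curve $m$ starting at $m_0$ is the curve of time marginals of an equilibrium if and only if there are a solution $\varphi$ of \eqref{eq:HJ} and a Borel field $V$, with $|V|\le h$ and $V=0$ on $\R_+\times\Gamma$, such that $\partial_tm+\diverg(mV)=0$ in $\R_+^*\times\R^d$ and
\begin{equation}\label{eq:relaxed}
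\int_{[0,R]\times X_R}\E\phi_n(t,x,V(t,x))\dd\mu\to0\qquad\text{for all }R>0,
\end{equation}
for one approximating sequence of $\varphi$. One may equivalently require \eqref{eq:relaxed} for all approximating sequences.
\item Let $Q$ be an equilibrium with initial condition $m_0$. The following conditions are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For $m_0$-a.e.\ $x$, no optimal trajectory from $(0,x)$ idles.
\item There are an approximating sequence $(\phi_j)$ of $\varphi$ and numbers $\epsilon_j>0$ such that $1+\partial_t\phi_j\ge\epsilon_j$ and $\sum_j\epsilon_j^{-1}(\varphi-\phi_j)(0,x)<+\infty$ for $m_0$-a.e.\ $x$.
\end{enumerate}
For any sequence as in \textnormal{(ii)}, the limit $N=\lim_j\nabla\phi_j/|\nabla\phi_j|$ exists $\mu$-a.e., and the conditions in \textnormal{(a)} hold with $V=-\mathbf 1_{X\setminus\Gamma}\,hN$.
\item Under \textnormal{(H5$'$)}, equilibria exist, and all of them satisfy \textnormal{(i)} and \textnormal{(ii)}.
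\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Q$ be an equilibrium with marginals $m_t$. Then (H2) holds, and the value function $\varphi$ solves \eqref{eq:HJ}. Let $V$ be the density, with respect to $\mathrm dm_t\dd t$, of the image of the vector measure $\dot\gamma(t)\dd t\dd Q(\gamma)$ under $(t,\gamma)\mapsto(t,\gamma(t))$. After a modification on a null set, $|V|\le h$ and $V=0$ on $\R_+\times\Gamma$. The continuity equation follows as in the previous proof.

By Lemma~\ref{lem:clock}(b), an admissible curve that visits $X_R$ before time $R$ starts in $X_{R'}$, where $R'=R(1+\Kmax)$. The excess is affine in the velocity, so Lemma~\ref{lem:excess}(a) gives, for any approximating sequence,
\[
\int_{[0,R]\times X_R}\E\phi_n(t,x,V)\dd\mu\le\int_{X_{R'}}(\varphi-\phi_n)(0,x)\dd m_0(x).
\]
The last integrand takes values in $[0,R'/\Kmin+1]$ and tends to $0$. This proves \eqref{eq:relaxed}.

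Conversely, let $Q$ be given by Proposition~\ref{prop:super}. Then (H2) holds, and $\varphi$ is the value function by Theorem~\ref{thm:HJ}. By \eqref{eq:relaxed} and a diagonal argument, there is a subsequence along which, for $Q$-a.e.\ $\gamma$ and every integer $R$,
\[
\int_0^R\mathbf 1_{X_R\setminus\Gamma}(\gamma(t))\,\E\phi_n(t,\gamma,\dot\gamma)\dd t\to0.
\]
Almost every curve is admissible and starts in $X_\infty$, so on each bounded time interval it stays in some $X_R$. By Lemma~\ref{lem:excess}(b), it is optimal.

(b) Assume (i). By Lemma~\ref{lem:psi}(c), we can choose $\epsilon_j\in(0,2^{-j}]$ such that $(\varphi-\varphi^{\epsilon_j})(0,\cdot)\le2^{-j}\epsilon_j$ outside a set of $m_0$-measure at most $2^{-j}$. By Lemma~\ref{lem:psi}(b) and Proposition~\ref{prop:smooth}, we can then choose $n_j\ge j$ such that $\phi_j=\phi_{n_j}^{\epsilon_j}$ satisfies $(\varphi^{\epsilon_j}-\phi_j)(0,\cdot)\le2^{-j}\epsilon_j$ outside another such set. The Borel--Cantelli lemma gives the summability in (ii). Since $(1-\epsilon_j)\psi_{n_j}^0-2^{-j}\le\phi_j\le\varphi$, the sequence $(\phi_j)$ is an approximating sequence of $\varphi$.

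Assume (ii), and let $\gamma$ be optimal from a point $(0,x)$ at which the series converges. By Lemma~\ref{lem:excess}(a) and \eqref{eq:identity},
\[
\sum_j\int_0^{\tau(\gamma)}\Bigl(\bigl|p[\phi_j](t,\gamma)+u\bigr|^2+1-|u|^2\Bigr)\dd t\le2\sum_j\frac{(\varphi-\phi_j)(0,x)}{\epsilon_j}<+\infty.
\]
Hence $|u|=1$ and $p[\phi_j](t,\gamma(t))\to-u(t)$ for a.e.\ $t<\tau(\gamma)$. This proves (i). It also shows that $N$ exists $\mu$-a.e., and that $Q$-a.e.\ curve satisfies $\dot\gamma=-hN(t,\gamma)$ a.e.\ before its exit time. The field $V$ constructed in (a) is therefore $-\mathbf 1_{X\setminus\Gamma}\,hN$.

(c) This follows from Proposition~\ref{prop:exist}, Lemma~\ref{lem:clock}(d), and (b).
\end{proof}

\end{document}
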